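# The Limits of Bootstrap Extrapolation for Extremely Randomized Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathrm{Err}_t$ be the prediction error of $t$ randomized trees grown on a fixed training set. Lopes proved, under a first order model and a smooth density condition, that $\mathrm{Err}_t$ has Gaussian fluctuations on the scale $1/\sqrt t$ and that the bootstrap estimates their law. We study how far these conclusions extend to an algorithm used in practice, Extra-Trees. We assume that the test distribution has continuous densities on a finite union of boxes in $\mathbb R^p$, and that the infinite forest is tied only on a null set.

The worst-case order of the fluctuations is then exactly $(\log t)^{p-1}/\sqrt t$. It is attained on factorial designs, where square-root extrapolation can err by an unbounded factor if $p\ge2$. For two classes, we find the limit law and a necessary and sufficient condition for bootstrap consistency. An eight-point training set satisfies Lopes's density condition, yet has a non-Gaussian limit and an inconsistent bootstrap. On the other hand, with two classes, one candidate feature per node and a test box containing the data, the bootstrap is consistent for almost every training set of at least three points.

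## 1 Introduction

A forest trained twice on the same data gives two different error rates. To decide how many trees to grow, one needs to know how fast this variation disappears. Lopes [Lop15, Lop19] proposed to measure it by resampling the trees of a small forest, and to extrapolate to larger forests by a $1/\sqrt t$ rule.

The supporting theorem has two hypotheses. The first is a *first order model*, in which a single uniform variable drives each classifier at all test points. The second is a *density condition*: within each class, the vote shares of the infinite ensemble at a random test point have a $C^1$ density with bounded gradient.

In this paper, we drop both hypotheses and analyze the Extra-Trees algorithm [GEW06] directly. It is a natural test case. On a fixed training set, Breiman's algorithm can produce only finitely many trees, so its vote shares are discrete. Extra-Trees draws its cuts from continuous distributions.

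### 1.1 Motivations

- **Choosing the number of trees.** Extrapolation relies on the rate $1/\sqrt t$. If the true rate is slower, the user stops too early.
- **Trusting the bootstrap.** The density condition concerns one test point at a time, whereas the first order model prescribes the dependence between test points. It matters whether the second hypothesis is only a convenience.

### 1.2 Problem setup

**Gaps and cells.** The training set $\mathcal D$ consists of $N$ points of $\mathbb R^p$ with labels in $\{0,\dots,k-1\}$. It is non-random, and all constants may depend on it. A *gap* of feature $j$ is an open interval between consecutive values of that feature in $\mathcal D$. The axis-parallel hyperplanes through the training points form the *grid*. A *cell* is a compact axis-parallel box whose interior is nonempty and does not meet the grid.

**Error rates.** Let $Q_1,Q_2,\dots$ be i.i.d. trees, and put $\vartheta_l(x)=\mathbb P(Q_1(x)=l)$. For an independent test point $(X,Y)$, let $\mathrm{Err}_t$ be the probability, given the trees, that the plurality vote of $Q_1(X),\dots,Q_t(X)$ differs from $Y$. Ties count as errors. Let $\mathrm{err}$ be the error of the rule $\arg\max_l\vartheta_l$.

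**Assumption A.**

1. The test domain $\mathcal X$ is a finite union of cells with disjoint interiors, and $\mathbb P(X\in dx,Y=l)=f_l(x)\,dx$ with each $f_l$ continuous on $\mathcal X$.
2. For almost every $x\in\mathcal X$, the maximum of $\vartheta_l(x)$ over $l$ is attained only once.

**Two classes.** When $k=2$, we write
$$\vartheta=\vartheta_1,\qquad P=\vartheta-\tfrac12,\qquad w=f_0-f_1,\qquad \bar Q=\tfrac1t\textstyle\sum_{i\le t}Q_i .$$

### 1.3 Contributions

**The worst-case rate.** Under Assumption A, the fluctuations are $O((\log t)^{p-1}/\sqrt t)$ for any number of classes. A matching lower bound holds in every dimension (Theorem 1).

**The scope of the bootstrap.** For two classes, Theorem 2 gives the limit law and an exact criterion for consistency. Theorem 3 gives two training sets that violate the criterion. One satisfies the density condition, so the first order model cannot simply be removed from Lopes's theorem, even for Extra-Trees. With one candidate feature per node, $N\ge3$, and a test box containing the data, inconsistency is confined to a null set of training sets (Theorem 4).

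**Counting factors.** The link between these results is algebraic. On each cell, $P$ is a polynomial of degree at most one in each variable. We show that the power of $\log t$ in the normalization is found by counting its irreducible factors. Singularities within a single factor contribute nothing.

### 1.4 Related work

Outside the first order model, Lopes [Lop20] and Cannings and Samworth [CS17] bound the variance and bias of binary votes by $O(1/t)$, assuming that the law of $\vartheta(X)$ is regular at $1/2$. Recent rules for choosing the forest size also take $O(1/t)$ variance as a premise [PDL26]. Theorems 1 and 3 show that each of these rates can fail for Extra-Trees. Scornet [Sco16] proves a functional central limit theorem for the average of the trees. The additional difficulty here is the thresholding of that average.

The piecewise multilinear form of the infinite forest appears in [GEW06] for one candidate feature, following related work of Zhao [Zha00]. Anti-concentration bounds for such polynomials are studied in [AFY26], and powers of logarithms in sublevel volumes are familiar from singular learning theory [Wat09]. Bath, Mustață and Walther [BMW24] prove that irreducible polynomials of this type have rational singularities. Lemmas 3 and 4 are elementary real-variable counterparts of that theorem, and were suggested by it.

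The principle that the bootstrap requires a linear derivative comes from [Düm93, FS19]. We adapt it to a functional whose derivative may need a logarithmic normalization.

### 1.5 Outline

Section 2 describes the algorithms. Section 3 states the results and gives the main arguments. The volume calculation and the proof of Theorem 4 are in the appendices.

### 1.6 Notation and terminology

We write $g_\pm=\max(\pm g,0)$, $\mathrm{vol}$ for Lebesgue measure, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For small $s>0$, put
$$b_r(s)=s\log^{r-1}(1/s).$$
A polynomial is *multi-affine* if it has degree at most one in each variable. Factorizations are over $\mathbb R$. A *facet* of a box is a face of codimension one.

## 2 Method

### 2.1 Extra-Trees

Each tree is grown on all of $\mathcal D$, with a parameter $K\in\{1,\dots,p\}$. A node is a leaf if its labels are constant or all its features are constant, and it then predicts a most frequent label. Otherwise:

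- Choose $K$ features uniformly from those that are non-constant in the node, or all of them if there are fewer.
- For each chosen feature, draw a cut uniformly from its range in the node.
- Keep the cut with the largest decrease in Gini impurity, breaking ties uniformly.

### 2.2 Bootstrap and extrapolation

Let $\mathrm{Err}_t^*$ be the error of $t$ trees drawn with replacement from $Q_1,\dots,Q_t$, and let $\hat s_t$ be its standard deviation given those trees. As in the theory of [Lop15], we ignore the effects of finitely many resamples and held-out points. The extrapolated estimate of $\mathrm{sd}(\mathrm{Err}_t)$ from $t_0$ trees is
$$\tilde s_t=\sqrt{t_0/t}\;\hat s_{t_0}.$$

## 3 Main results

### 3.1 Gap-uniform forests

Our general results use only the following property.

**Definition 1.** A *skeleton* is a binary tree with a label at each leaf and a pair (feature, gap) at each internal node, such that no pair repeats along a path from the root. A forest is *gap-uniform* if each tree is generated by drawing a skeleton and then placing the cuts independently and uniformly in their gaps.

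Extra-Trees is gap-uniform. Indeed, the scores and the child samples depend only on which gaps contain the cuts. Also, once a gap is cut, it lies in the range of neither child.

**Lemma 1.** *In a gap-uniform forest, each $\vartheta_l$ is continuous, and is multi-affine on every cell. Moreover, $\mathbb P(Q_1(x)\ne Q_1(x'))\le c\|x-x'\|$.*

*Proof.* Given the skeleton, the probability that $x$ reaches a leaf is a product with one factor per node on the path. On a cell, a factor is constant unless its gap contains the interior of the corresponding side, in which case it is affine in that coordinate. Each coordinate has at most one such factor. The last assertion holds because there are finitely many skeletons and the cuts have bounded densities. ∎

The irreducible factors of a multi-affine polynomial involve disjoint sets of variables. Call a factor *active* on a box if it takes both signs there or vanishes on a facet.

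For $k=2$, Assumption A says that $P\not\equiv0$ on each cell $C$ of $\mathcal X$. Let $r(C)$ be the number of active factors of $P|_C$, and define
$$r=\max\big(1,\max_C r(C)\big)\le p,\qquad a_t=b_r(t^{-1/2})=\frac{(\frac12\log t)^{r-1}}{\sqrt t}.$$

### 3.2 Rates and bootstrap consistency

A *factorial design* has one training point at each element of $L_1\times\dots\times L_p$, where each $L_j\subset\mathbb R$ is finite with at least two elements. The grid divides its bounding box into cells whose corners are training points. For two classes, a *parity cell* is one whose adjacent corners always have different labels. Let $z_C$ be the center of $C$.

**Theorem 1 (Worst-case rate).**

(a) *For any gap-uniform forest satisfying Assumption A, any $k\ge2$ and any $q\ge1$,*
$$\|\mathrm{Err}_t-\mathrm{err}\|_q=O\big((\log t)^{p-1}/\sqrt t\big).$$

(b) *Run Extra-Trees, with any $K$, on a two-class factorial design. Let $\mathcal X$ be the bounding box, with $f_0,f_1$ continuous. Suppose $w(z_C)\neq0$ for some parity cell $C$. Then there is $\sigma>0$ such that*
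$$\frac{\sqrt t\,(\mathrm{Err}_t-\mathrm{err})}{(\log t)^{p-1}}\xrightarrow{w}N(0,\sigma^2),\qquad \mathrm{sd}(\mathrm{Err}_t)\sim\frac{\sigma(\log t)^{p-1}}{\sqrt t}.$$
*Furthermore, as $t_0\to\infty$ with $t\ge t_0$,*
$$\frac{\tilde s_t}{\mathrm{sd}(\mathrm{Err}_t)}=(1+o_{\mathbb P}(1))\Big(\frac{\log t_0}{\log t}\Big)^{p-1}.$$

**Remarks.** In part (b), extrapolating from $t_0$ to $t_0^2$ trees asymptotically understates the standard deviation by a factor $2^{p-1}$.

Parity cells are typical when labels are noisy. Suppose each feature has $n$ levels, and the labels are independent, each equal to $1$ with probability in $[\eta,1-\eta]$. There are $\lfloor n/2\rfloor^p$ cells with disjoint corners. So a parity cell exists with probability at least $1-\exp(-\eta^{2^p}\lfloor n/2\rfloor^p)$.

To state the limit law, let $G$ be the centered Gaussian process on $\mathcal X$ with the covariance of $Q_1$. It has continuous paths (Section 3.5). Section 3.3 constructs finite measures $\nu^+$ and $\nu^-$ on $\{P=0\}$, which record the volume just above and just below the decision boundary. For $g\in C(\mathcal X)$, put
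$$\Phi(g)=\int g_+w\,d\nu^--\int g_-w\,d\nu^+,\qquad \Psi(g)=\tfrac12\int|g|\,w\,d(\nu^--\nu^+).$$
Note that $\Phi-\Psi$ is linear.

Define $Z_t=(\mathrm{Err}_t-\mathrm{err})/a_t$ and $Z_t^*=(\mathrm{Err}_t^*-\mathrm{Err}_t)/a_t$. We call the bootstrap *consistent* if the conditional law of $Z_t^*$ converges weakly, in probability, to the limit law of $Z_t$.

**Theorem 2 (Limit law and exact criterion).** *Consider a two-class gap-uniform forest satisfying Assumption A.*

(a) *$Z_t\to\Phi(G)$ in law, with convergence of all moments.*

(b) *The bootstrap is consistent if and only if $\Psi(G)=0$ almost surely. In that case $\Phi(G)$ is centered Gaussian, possibly degenerate, and $\hat s_t/a_t\to\mathrm{sd}(\Phi(G))$ in probability.*

(c) *The condition in (b) holds if $P$ vanishes identically on no facet of a cell of $\mathcal X$.*

**Theorem 3 (Eight-point counterexamples).** *Consider Extra-Trees in the plane.*

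(a) *Let $K\in\{1,2\}$. Give label $1$ to the four points $(\pm1,\pm2)$ and label $0$ to the four points $(\pm2,\pm1)$. Let $X$ be uniform on*
$$\{1\le|x_1|\le2,\ |x_2|\le\tfrac12\}\cup\{|x_1|\le\tfrac12,\ 1\le|x_2|\le2\},$$
*and let $\mathbb P(Y=1\mid X)=\vartheta(X)^2$. Then $\vartheta(X)$ has a polynomial density on $[0,1]$ within each class. However, $\sqrt t(\mathrm{Err}_t-\mathrm{err})$ converges to a non-degenerate law with an atom at zero, and the bootstrap is inconsistent.*

(b) *Let $K=1$. Give label $1$ to $(0,\pm2)$ and label $0$ to $\{-5,5,6\}\times\{\pm1\}$. Let $X$ be uniform on $[-5,5]\times[-1,1]$, and let $Y=0$. Then $\mathrm{err}=0$,*
$$\sqrt t\,\mathrm{Err}_t\xrightarrow{w}\int_{-1}^1G(0,y)_+\,dy,\qquad \mathbb E[\mathrm{Err}_t]\sim(2\pi t)^{-1/2},$$
*and the bootstrap is inconsistent.*

**Theorem 4 (Almost every training set).** *Consider two-class Extra-Trees with $K=1$. Fix $N\ge3$ and the training labels. For Lebesgue-almost every choice of the $N$ feature vectors, $\vartheta\ne\frac12$ at every vertex of the grid. For such a training set, and any continuous $f_0,f_1$ on a box containing it, $Z_t$ has a centered Gaussian limit and the bootstrap is consistent.*

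**Remark.** Theorem 4 uses the normalization $a_t$ and, like the theorem of [Lop15], allows a degenerate limit. We do not prove that $r=1$ for almost every training set.

### 3.3 Volume near the decision boundary

The following result is proved in Appendix A.

**Proposition 1.** *Let $P$ be any nonzero multi-affine polynomial with $\rho$ active factors on a box $C$. If $\rho=0$, then $\mathrm{vol}\{x\in C:|P|\le s\}=o(s)$. If $\rho\ge1$, there are finite measures $\nu_C^\pm$ on $\{P=0\}$, not both zero, such that*
$$\lim_{s\downarrow0}\frac1{b_\rho(s)}\int_C\varphi\,1\{0<\pm P\le s\}\,dx=\int\varphi\,d\nu_C^\pm\tag{1}$$
*for all continuous $\varphi$. If $P$ takes both signs on $C$, then $\nu_C^+=\nu_C^-$.*

Define $\nu^\pm=\sum_{C:\,r(C)=r}\nu_C^\pm$. Then (1) holds on $\mathcal X$, with normalization $b_r$ and limits $\nu^\pm$.

**Proof of Theorem 1(a).** Let $m(x)$ be the difference between the two largest vote shares. Almost everywhere on a cell, $m$ equals one of finitely many nonzero multi-affine polynomials $\vartheta_j-\vartheta_l$. By Proposition 1, $\mathrm{vol}\{m\le s\}=O(b_p(s))$.

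By Hoeffding's inequality, the vote at $x$ differs from the limiting vote with probability at most $ke^{-tm(x)^2/2}$. The test density is bounded, so Minkowski's integral inequality gives
$$\|\mathrm{Err}_t-\mathrm{err}\|_q\le c\int_{\mathcal X}e^{-tm^2/(2q)}dx=c\int_0^\infty\mathrm{vol}\Big\{m\le\frac z{\sqrt t}\Big\}\frac zq\,e^{-z^2/(2q)}dz=O\big(b_p(t^{-1/2})\big).\quad∎$$

For $k=2$, the same proof works with $r$ in place of $p$. It also applies to the resampled average $\bar Q^*$. Its vote can differ from the limiting vote only if $|\bar Q-\vartheta|$ or $|\bar Q^*-\bar Q|$ is at least $|P|/2$, which has probability at most $4e^{-tP^2/2}$. Hence
$$\sup_{t\ge3}\big(\|Z_t\|_q+\|Z_t^*\|_q\big)<\infty\qquad\text{for every }q\ge1.\tag{2}$$

### 3.4 A one-sided first variation formula

For measurable $F:\mathcal X\to\mathbb R$, let
$$\mathcal E(F)=\int\big(f_0\,1\{F\ge\tfrac12\}+f_1\,1\{F\le\tfrac12\}\big)\,dx.$$
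Thus $\mathrm{Err}_t=\mathcal E(\bar Q)$ and $\mathrm{err}=\mathcal E(\vartheta)$.

**Proposition 2.** *Under the conditions of Theorem 2, suppose measurable functions $g_s$ converge uniformly to $g\in C(\mathcal X)$ as $s\downarrow0$. Then*
$$\frac{\mathcal E(\vartheta+sg_s)-\mathcal E(\vartheta)}{b_r(s)}\to\Phi(g).$$

*Proof.* Let $A_s$ be either $\{P<0<P+sg_s\}$ or $\{P<0\le P+sg_s\}$, and let $\varphi\ge0$ be continuous. Given $\varepsilon>0$, choose a finite continuous partition of unity $(\chi_i)$ and constants $c_i$ with $|g-c_i|\le\varepsilon$ on the support of $\chi_i$. On that support, for small $s$,
$$\{0<-P\le s(c_i-2\varepsilon)\}\subset A_s\subset\{0<-P\le s(c_i+2\varepsilon)\}.$$
Since $b_r(cs)/b_r(s)\to c$ for $c>0$, (1) shows that every limit point of $b_r(s)^{-1}\int_{A_s}\chi_i\varphi$ lies between the two numbers $(c_i\pm2\varepsilon)_+\int\chi_i\varphi\,d\nu^-$. Summing over $i$ and letting $\varepsilon\to0$ gives
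$$b_r(s)^{-1}\int_{A_s}\varphi\,dx\to\int g_+\varphi\,d\nu^-.$$
Taking $\varphi=f_0$ and $\varphi=f_1$, the region $\{P<0\}$ contributes $\int g_+w\,d\nu^-$. Symmetrically, $\{P>0\}$ contributes $-\int g_-w\,d\nu^+$. The set $\{P=0\}$ is null. ∎

### 3.5 Proof of Theorem 2

**The empirical process.** Trees have a bounded number of cuts, so $n$ trees produce $O(n^p)$ patterns of votes as $x$ varies. The maps $Q\mapsto Q(x)$ therefore form a bounded VC class, which is pointwise measurable because trees are one-sidedly continuous. Such a class satisfies the uniform central limit theorem and its bootstrap version [vdVW96, Theorems 2.5.2, 2.6.7 and 3.6.1]. The limit $G$ has paths that are continuous in its intrinsic metric, and hence continuous on $\mathcal X$ by Lemma 1.

Take two conditionally independent resamples, marked $*$ and $**$. Then
$$\sqrt t\,(\bar Q-\vartheta,\ \bar Q^*-\bar Q,\ \bar Q^{**}-\bar Q)\xrightarrow{w}(G,G',G''),$$
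where the limits are independent copies of $G$. Indeed, each component is asymptotically tight, and the finite-dimensional laws converge jointly by the conditional central limit theorem. Proposition 2 and the extended continuous mapping theorem [vdVW96, Theorem 1.11.1] give
$$(Z_t,Z_t^*,Z_t^{**})\xrightarrow{w}\big(\Phi(G),\ \Phi(G+G')-\Phi(G),\ \Phi(G+G'')-\Phi(G)\big).\tag{3}$$
Together with (2), this proves (a).

**Sufficiency in (b).** Let $S$ be the support of $G$, which is a closed linear subspace of $C(\mathcal X)$. For a function $h$, put $H_t=\mathbb E[h(Z_t^*)\mid Q_1,\dots,Q_t]$, so that $\mathbb EH_t^2=\mathbb E[h(Z_t^*)h(Z_t^{**})]$.

If $\Psi(G)=0$ almost surely, then $\Phi$ is linear on $S$. The three limits in (3) are then i.i.d. centered Gaussians. Hence $H_t\to\mathbb Eh(\Phi(G))$ in $L^2$ for bounded continuous $h$, which gives consistency. By (2), the same holds for $h(z)=z$ and $h(z)=z^2$, which gives the limit of $\hat s_t/a_t$.

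**Necessity in (b).** Suppose the bootstrap is consistent. For bounded continuous $h$, let
$$m_h(g)=\mathbb Eh\big(\Phi(g+G')-\Phi(g)\big).$$
By (3), the first two moments of $H_t$ converge to those of $m_h(G)$. Consistency forces $m_h(G)=\mathbb Eh(\Phi(G))$ almost surely, and by continuity this identity holds throughout $S$. So $\Phi(g+G')-\Phi(g)$ has the law of $\Phi(G')$ for every $g\in S$.

Take means, with $g$ replaced by $\lambda g$ for $\lambda>0$. The linear part has mean zero, leaving
$$\mathbb E\Psi(\lambda g+G')-\mathbb E\Psi(G')=\lambda\Psi(g).$$
On $\{P=0\}$ we have $G'(x)\sim N(0,\frac14)$, so $\mathbb E|u+G'(x)|-\mathbb E|G'(x)|=O(u^2)$ uniformly in $x$. The left side is therefore $O(\lambda^2)$, and letting $\lambda\downarrow0$ gives $\Psi(g)=0$.

**Part (c).** If $P$ vanishes on no facet, every active factor takes both signs. Proposition 1 then gives $\nu^+=\nu^-$. ∎

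For the counterexamples, we need a supply of elements of $S$.

**Lemma 2.** *If $E$ is an event of positive probability, then $g_E(x)=\mathbb E[Q_1(x)\mid E]-\vartheta(x)$ belongs to $S$.*

*Proof.* The function $g_E$ is continuous by Lemma 1. If a signed measure $\mu$ annihilates $S$, then $\int G\,d\mu$ has variance zero. Hence $\int(Q_1-\vartheta)\,d\mu=0$ almost surely, and $\mu$ annihilates $g_E$. The Hahn–Banach theorem completes the proof. ∎

### 3.6 Proof of Theorem 1(b)

Every tree fits the training labels, so $P=\pm\frac12$ at all corners of all cells. Thus Assumption A and Theorem 2(c) apply.

**The limit.** If $r(C)=p$, each factor involves one variable and changes sign, so $C$ is a parity cell. Conversely, on a parity cell rescaled to $[-1,1]^p$, we have $P=\pm\frac12u_1\cdots u_p$. Hence $r=p$. Formula (7) in Appendix A shows that $\nu_C^\pm$ is a point mass of size $\mathrm{vol}(C)/(p-1)!$ at $z_C$. By Theorem 2,
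$$\frac{\sqrt t\,(\mathrm{Err}_t-\mathrm{err})}{(\log t)^{p-1}}\xrightarrow{w}\sum_{C\text{ parity}}c_C\,G(z_C),\qquad c_C=\frac{\mathrm{vol}(C)\,w(z_C)}{2^{p-1}(p-1)!}.$$

**The terms cannot cancel.** The variance of the limit equals that of $T=\sum_Cc_CQ_1(z_C)$. Among the parity cells with $c_C\ne0$, choose $C$ whose center is minimal in the coordinatewise order. Fix a skeleton of positive probability.

First suppose every cut lies above the midpoint of its gap. Then $z_C$ follows the path of the lowest corner of $C$. This path cuts all $p$ gaps of $C$, because the $p$ adjacent corners have the opposite label. Let $n$ be the last node on the path that cuts one of these gaps.

Now move only the cut at $n$ below its midpoint. Then $z_C$ follows an adjacent corner, so its predicted label changes. Another center $z_{C'}$ is affected only if it reaches $n$ and lies in the gap cut there. Reaching $n$ places it below the cuts in the other $p-1$ gaps of $C$. Hence $z_{C'}\le z_C$, and $c_{C'}=0$ by minimality.

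So $T$ takes two different values with positive probability, and $\sigma>0$. Theorem 2 gives the asymptotics of both $\mathrm{sd}(\mathrm{Err}_t)$ and $\hat s_{t_0}$, and the formula for $\tilde s_t$ follows. ∎

### 3.7 Proof of Theorem 3

**Part (a).** Reflections in the axes preserve the training set, and exchanging the coordinates exchanges the labels. Therefore $\vartheta(\pm1,\pm1)=\frac12$. Since $\vartheta$ interpolates the labels, Lemma 1 gives
$$\vartheta=1-|x_1|/2\ \text{ on the left and right squares},\qquad \vartheta=|x_2|/2\ \text{ on the other two}.$$
Thus $\vartheta(X)$ is uniform on $[0,1]$. Its densities in classes $1$ and $0$ are $3u^2$ and $\frac32(1-u^2)$.

Let $V=\{\pm1\}\times[-\frac12,\frac12]$ and $H=[-\frac12,\frac12]\times\{\pm1\}$. Here $r=1$, and $\nu^-$ and $\nu^+$ are twice the length measures on $V$ and $H$, respectively. Since $w=\frac18$ on these segments,
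$$\Phi(g)=\tfrac14\Big(\int_Vg_+-\int_Hg_-\Big).$$

Consider the following sequences of cuts, each made in the remaining impure node:

- I. $x_1\in(1,2)$, then $x_1\in(-2,-1)$.
- II. $x_1\in(1,2)$, then $x_2\in(1,2)$, then $x_1=c\in(-1,1)$, then $x_2\in(-2,-1)$.

On $[-1,1]^2$, tree I predicts $1$ and tree II predicts $1\{x_1>c\}$.

Both sequences have positive probability. This is clear for $K=1$. For $K=2$, the four cuts of II tie in score with competing cuts in $x_2\in(1,2)$, $x_1\in(-1,1)$, $x_2\in(-1,1)$ and $x_1\in(-2,-1)$, respectively. The second cut of I is a perfect split.

Apply Lemma 2 to the events "I", "II with $c<-\frac12$" and "II with $c>\frac12$", obtaining $g_0,g_1,g_2\in S$. The function $g_1-g_2-g_0$ equals $-\frac12$ on $V$ and $\frac12$ on $H$. So $\Phi$ vanishes on a neighborhood of a point of $S$, and $\mathbb P(\Phi(G)=0)>0$. On the other hand, $\Phi(g_0)=\frac14$, so $\Phi(G)$ is not almost surely zero. It is therefore not Gaussian, and Theorem 2(b) gives inconsistency.

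**Part (b).** We first show that $\vartheta(v)=\frac12$ at $v=(0,1)$. Follow the box containing $v$ while it is impure. Every grid row and column through this box contains a training point in the box. Hence the horizontal and vertical sides shrink as independent chains, and a fair coin decides which one moves.

The label is $1$ if the horizontal side first excludes $\{-5,5,6\}$, and it is $0$ if the vertical side first excludes $\{\pm2\}$. Each chain needs two or three moves:

- The horizontal chain needs three exactly when $(5,6)$ is cut before $(0,5)$. This has probability $\frac16$.
- The vertical chain needs three exactly when it cuts $(-2,-1)$ and then $(-1,1)$. This has probability $\frac14\cdot\frac23=\frac16$.

The race is symmetric, so $\vartheta(0,1)=\frac12$. By reflection, $\vartheta(0,-1)=\frac12$ as well.

Lemma 1 now gives $P=-|x_1|/10$ on $\mathcal X$. Thus $r=1$, $\nu^+=0$, $w=\frac1{20}$, and $\nu^-$ is $20$ times the length measure on $\{0\}\times[-1,1]$. Theorem 2(a) gives the stated limit, whose mean is $(2\pi)^{-1/2}$. The limit is not centered, so the bootstrap is inconsistent. ∎

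## 4 Appendix

## A Proof of Proposition 1

We rescale the box to a unit cube and write its points as $(u,y)$, with $u\in[0,1]$. For real $\alpha,\beta$, not both zero,
$$\mathrm{vol}\{u\in[0,1]:|(1-u)\alpha+u\beta|\le s\}\le\frac{4s}{|\alpha|+|\beta|}.\tag{4}$$
This is trivial if $|\alpha|+|\beta|\le4s$. Otherwise, if the set is nonempty, then $|\alpha|+|\beta|\le2s+|\beta-\alpha|$. The slope then has size at least $(|\alpha|+|\beta|)/2$, which gives (4).

We also use the standard fact that a nonzero polynomial $D$ on a cube satisfies $\mathrm{vol}\{|D|\le s\}=O(s^\gamma)$ for some $\gamma>0$ [CW01]. By Hölder's inequality, if $M\ge0$ and $1/M\in L^{1+\delta}$, then
$$s\int\frac{1\{|D(y)|\le cs\}}{M(y)}\,dy=O(s^{1+\eta})\qquad\text{for some }\eta>0.\tag{5}$$

**Lemma 3.** *Let $A=(A_1,\dots,A_m)$ be a nonzero vector of multi-affine polynomials with no common non-constant factor, and put $|A|=\sum_i|A_i|$. Then $1/|A|\in L^{1+\delta}$ on the unit cube, for some $\delta>0$.*

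*Proof.* We use induction on the number of variables, the case of none being trivial. Write $A=(1-u)\alpha(y)+u\beta(y)$. The entries of $\alpha$ and $\beta$ together have no common factor. By induction, $M=|\alpha|+|\beta|$ satisfies $1/M\in L^{1+\delta}$ for some $\delta>0$.

Suppose some minor $D=\alpha_i\beta_j-\alpha_j\beta_i$ is not identically zero. Since
$$D=A_i(\beta_j-\alpha_j)-A_j(\beta_i-\alpha_i),$$
the inequality $|A|\le s$ implies $|D(y)|\le cs$. For fixed $y$, (4) shows that $\{u:|A|\le s\}$ has length at most $4ms/M$. By (5), $\mathrm{vol}\{|A|\le s\}=O(s^{1+\eta})$, which suffices.

If all minors vanish, Gauss's lemma gives $\alpha=aW$ and $\beta=bW$, with polynomials $a,b$ and a polynomial vector $W$. Then $(1-u)a+ub$ divides every $A_i$, so it is constant. Hence $\alpha=\beta$ and $|A|=M/2$. ∎

**Lemma 4.** *Let $P$ be irreducible and multi-affine. If $P$ is inactive, then $1/|P|$ is integrable. If $P$ is active, the measures $s^{-1}1\{0<\pm P\le s\}\,dx$ converge weakly to finite measures $\lambda^\pm$, not both zero. They are equal if $P$ takes both signs.*

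*Proof.* If $P$ vanishes on a facet, irreducibility makes it a constant multiple of $u$ or $1-u$ for some coordinate $u$. The result is then immediate.

Otherwise, choose a variable $u$ on which $P$ depends, and write $P=(1-u)\alpha+u\beta$. The polynomials $\alpha,\beta$ are nonzero and coprime. By Lemma 3, $M=|\alpha|+|\beta|$ has $1/M\in L^{1+\delta}$. For continuous $\varphi$ and any $y$ with $\alpha\beta\ne0$,
$$\frac1s\int_0^1\varphi(u,y)\,1\{0<\pm P\le s\}\,du\to\frac{1\{\alpha\beta<0\}}{M}\,\varphi\Big(\frac{\alpha}{\alpha-\beta},y\Big).$$
By (4), the left side is bounded by $4\|\varphi\|_\infty/M$. Dominated convergence gives a common limit $\lambda^+=\lambda^-$.

Suppose $P$ takes both signs. Choose two small balls of equal radius on which it has opposite signs. Each segment joining corresponding points of the balls contains a zero of $P$. Since $P$ is Lipschitz, $\mathrm{vol}\{|P|\le s\}\ge cs$ for small $s$, so the limit is nonzero.

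Suppose instead that $P$ does not take both signs. Then $\alpha\beta\ge0$, and $|P|\le s$ implies $|\alpha\beta|\le cs$. By (4) and (5), $\mathrm{vol}\{|P|\le s\}=O(s^{1+\eta})$. Hence $1/|P|$ is integrable. ∎

**Lemma 5.** *Let $F$ and $H$ be distribution functions of finite measures on $(0,1]$. Suppose $F(s)=(a+o(1))b_n(s)$ and $H(s)=(c+o(1))s$, with $a,c\ge0$. Then*
$$\int H(s/v)\,dF(v)=\Big(\frac{ac}n+o(1)\Big)b_{n+1}(s).$$

*Proof.* By Fubini's theorem,
$$J(s):=\int\min(s/v,1)\,dF(v)=s\int_s^\infty\frac{F(u)}{u^2}\,du=\Big(\frac an+o(1)\Big)b_{n+1}(s).$$
Given $\varepsilon>0$, there are $\eta,c'>0$ such that
$$|H(v)-c\min(v,1)|\le\varepsilon\min(v,1)+c'1\{v\ge\eta\}\qquad\text{for all }v>0.$$
The integral in the lemma therefore differs from $cJ(s)$ by at most $\varepsilon J(s)+c'F(s/\eta)$. The last term is $o(b_{n+1}(s))$. ∎

**Concluding the proof.** If $\rho=0$, Lemma 4 shows that $1/|P|$ is integrable, which gives the claim.

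If $\rho\ge1$, write $P=P_1\cdots P_\rho R$, where the $P_i$ are the active factors. Scale them so that $|P_i|\le1$ and $R\ge0$. These polynomials depend on disjoint blocks of variables. Let $y$ denote all variables outside the active blocks. By Lemma 4, $1/R(y)$ is integrable.

Fix signs $\epsilon_i$ and continuous functions $\varphi_i\ge0$ on the active blocks. Let $F(s)$ be the integral of $\prod_i\varphi_i$ over the set where every $\epsilon_iP_i>0$ and $|P_1\cdots P_\rho|\le s$. Lemma 4 and repeated use of Lemma 5 give
$$\frac{F(s)}{b_\rho(s)}\to\frac1{(\rho-1)!}\prod_i\int\varphi_i\,d\lambda_i^{\epsilon_i}.\tag{6}$$
For almost every $y$, the ratio $F(s/R(y))/b_\rho(s)$ tends to the limit in (6) divided by $R(y)$. For small $s$ it is at most $c/R(y)$, so dominated convergence applies in $y$. Summing over signs proves (1) for product test functions, with
$$\nu_C^\pm=\frac1{(\rho-1)!}\sum_{\epsilon_1\cdots\epsilon_\rho=\pm1}\lambda_1^{\epsilon_1}\otimes\dots\otimes\lambda_\rho^{\epsilon_\rho}\otimes\frac{dy}{R(y)}.\tag{7}$$
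The total masses are bounded, so the Stone–Weierstrass theorem extends (1) to all continuous functions.

Some term in (7) is nonzero. If $P$ takes both signs, so does some $P_i$. Reversing $\epsilon_i$ then matches the terms of $\nu_C^+$ with those of $\nu_C^-$. ∎

## B Proof of Theorem 4

We may assume that the values of each feature are distinct, and we fix their orders. A grid vertex $v$ is specified by training points $a_1,\dots,a_p$, where $v$ shares coordinate $j$ with $a_j$. We grow the tree until its leaves are single points, which does not change its predictions.

The number $\vartheta(v)$ is a rational function of the gap lengths. It suffices to show that it is not identically $\frac12$. Suppose that it is.

**Step 1: Ranking the gaps.** Rank the gaps of each feature arbitrarily. Give the gap of rank $i$ length $\varepsilon^i$, and let $\varepsilon\to0$. In the limit, each node selects a feature uniformly and cuts the first-ranked gap in its range. So for every choice of rankings, this process gives $v$ label $1$ with probability $\frac12$.

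Call a training point $z$ *visible* if the closed box spanned by $v$ and $z$ contains no other training point. These are the potential nearest neighbors of [LJ06]. Each $a_j$ is visible, as is the point in the leaf of $v$. In particular, both labels occur among the visible points. A *$j$-rival* is a visible point whose label differs from that of $a_j$.

**Step 2: Exchanging two ranks.** Order the points by feature $j$, and let $z$ be the nearest $j$-rival on one side of $a_j$. We claim that:

1. $z$ is the last point on its side;
2. if $a_j$ has a neighbor on the other side, that neighbor is a $j$-rival.

Say $a_j$ has label $1$ and $z$ lies to its right. If claim 1 fails, let $y$ be the right neighbor of $z$. If instead claim 2 fails, let $y$ be the left neighbor of $a_j$. Let $W$ consist of $y$ and the points from $a_j$ to $z$. Let $I$ be the gap just left of $z$, and let $I'$ be the gap separating $y$ from the rest of $W$.

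For feature $j$, rank first the gaps that border $W$ from outside. Follow them by $I,I'$ in one ranking and by $I',I$ in a second ranking, leaving the rest unchanged. For each $i\ne j$, rank first the gaps that border the interval between $v_i$ and $z_i$ from outside.

Run both processes along the path of $v$ with the same sequence of features. They agree until feature $j$ is selected at a node whose range contains $I$ and $I'$ but no gap bordering $W$. Such a node is a subset of $W$. The first process cuts $I$, which leaves no $j$-rival with $v$, so it outputs $1$. Its output is therefore always at least that of the second process.

The inequality is strict with positive probability. Select feature $j$ until the node is $W$, and then once more, so that the second process cuts $I'$. Next, select any feature $i\ne j$ for which its node has a point outside the interval between $v_i$ and $z_i$, and repeat. These cuts never separate $v$ from $z$. Since $z$ is visible, they end at the leaf $\{z\}$, with output $0$.

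The two rankings thus give different probabilities. This contradicts Step 1 and proves the claims.

**Step 3: The remaining configurations.** By claim 1, every $j$-rival is extreme in feature $j$.

*Case 1: some $a_j$ is not extreme in feature $j$.* Applying claim 2 on both sides shows that both neighbors of $a=a_j$ are $j$-rivals. So $N=3$, all three points are visible, and $a$ is alone in its class.

In a feature with $a_i=a$, the point $a$ is in the middle. In any other feature, $a_i$ has only one rival, so $a_i$ and $a$ are opposite extremes. Consequently, $v$ receives the label of $a$ exactly when the first two selected features both have $a_i=a$. This probability is the square of a rational number, so it is not $\frac12$.

*Case 2: every $a_j$ is extreme in feature $j$.* Then the opposite extreme is the only $j$-rival.

If all the $a_j$ have the same label, this rival is the same point for all $j$. Its box with $v$ contains every training point, which contradicts visibility.

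Otherwise, each class has exactly one visible point, and each of these two is the farthest point from $v$ in some feature. The box spanned by $v$ and a third training point contains neither of them. But every such box contains a visible point, namely a training point in it whose own box is minimal. This is again a contradiction.

**Step 4: Conclusion.** There are finitely many orders and vertices, so the first assertion of the theorem follows. Now divide the test box into cells along the grid. Beyond the range of the data in a coordinate, $\vartheta$ is constant in that coordinate. Hence $P\ne0$ at every corner of every cell. Assumption A holds, $P$ vanishes on no facet, and Theorem 2 applies. ∎

## References

[AFY26] E. Abakumov, O. Friedland and Y. Yomdin. Product-profile anti-concentration for block-structured multi-affine polynomials. arXiv:2609.19473, 2026.

[BMW24] D. Bath, M. Mustață and U. Walther. Singularities of square-free polynomials. arXiv:2412.11309, 2024.

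[CS17] T. I. Cannings and R. J. Samworth. Random-projection ensemble classification. *J. R. Stat. Soc. B*, 79, 2017.

[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

[Düm93] L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields*, 95, 1993.

[FS19] Z. Fang and A. Santos. Inference on directionally differentiable functions. *Rev. Econ. Stud.*, 86, 2019.

[GEW06] P. Geurts, D. Ernst and L. Wehenkel. Extremely randomized trees. *Mach. Learn.*, 63, 2006.

[LJ06] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.*, 101, 2006.

[Lop15] M. E. Lopes. Measuring the algorithmic convergence of random forests via bootstrap extrapolation. Preprint, 2015.

[Lop19] M. E. Lopes. Estimating the algorithmic variance of randomized ensembles via the bootstrap. *Ann. Statist.*, 47, 2019.

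[Lop20] M. E. Lopes. Estimating a sharp convergence bound for randomized ensembles. *J. Statist. Plann. Inference*, 204, 2020.

[PDL26] V. Porvatov, A. Dukhovny and A. Lange. How many trees in a random forest? A revisited approach with plateau search and Optuna integration. arXiv:2606.03549, 2026.

[Sco16] E. Scornet. On the asymptotics of random forests. *J. Multivariate Anal.*, 146, 2016.

[vdVW96] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Wat09] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[Zha00] G. Zhao. *A New Perspective on Classification*. PhD thesis, Utah State University, 2000.
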